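\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumptions}{Assumptions}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\begin{document}

\title{Sharp Rates for Deep Backward Schemes for the Kolmogorov Equation in a Hilbert Space}
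\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the deep backward scheme of Hur\'e, Pham and Warin \cite{HPW} for the semilinear Kolmogorov equation on a Hilbert space. Castro \cite{Castro} proved its consistency assuming a classical solution, a strong solution of the forward equation, and an unspecified modulus of time regularity. We remove these three assumptions and determine the rate in terms of the semigroup $S(t)=e^{tA}$. For trace class noise, the mean square error of the time discretization is $O(h)$ for all Lipschitz data if and only if $S$ is analytic, and it is $O(h^\alpha)$ if and only if $\norm{AS(t)}=O(t^{-1/\alpha})$. For the stochastic wave equation the convergence can be arbitrarily slow. We then change the loss function and obtain a scheme with the optimal error $O(h)$ for \emph{every} $C_0$-semigroup, and also for multiplicative space-time white noise, once the forward process is simulated to that accuracy. The upper bounds rest on a representation formula for the process $Z$, which extends Zhang's $L^2$-regularity theorem to infinite dimensions.
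\end{abstract}

\tableofcontents

\section{Introduction}

Fix $T>0$ and two real separable Hilbert spaces $H$ and $U$. This paper concerns the numerical solution of
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
\partial_tu+\mathcal L[u]+\psi\big(t,x,u,B(t,x)^*\nabla u\big)&=0&&\text{on }[0,T)\times H,\\
u(T,\cdot)&=\phi&&\text{on }H,
\end{aligned}\right.
\end{equation}
where $\mathcal L[u]=\ip{Ax+F,\nabla u}+\frac12\mathrm{tr}(BB^*\nabla^2u)$ and $A$ generates a $C_0$-semigroup $S$ on $H$. The hypotheses are listed in Assumptions \ref{ass:model}. Given a cylindrical Wiener process $W$ on $U$, the associated stochastic system is
\begin{align}
X_t&=S(t)x_0+\int_0^tS(t-s)F(s,X_s)\,ds+\int_0^tS(t-s)B(s,X_s)\,dW_s,\label{eq:X}\\
Y_t&=\phi(X_T)+\int_t^T\psi(s,X_s,Y_s,Z_s)\,ds-\int_t^T\ip{Z_s,dW_s}.\label{eq:Y}
\end{align}
Extending work of Pardoux and Peng \cite{PP}, Fuhrman and Tessitore \cite{FT} proved that for differentiable coefficients \eqref{eq:pde} has a unique mild solution, with $Y_t=u(t,X_t)$ and $Z_t=B^*\nabla u(t,X_t)$. For Lipschitz coefficients we use the system as the definition of the solution.

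\medskip

In finite dimension, Hur\'e, Pham and Warin \cite{HPW} approximate $(Y,Z)$ on a grid of step $h=T/N$ by training two neural networks at each date, backwards in time. Castro \cite{Castro} carried this scheme to Hilbert spaces, using Hilbert valued DeepOnets. His main result \cite[Theorem 6.1]{Castro} bounds the mean square error by
\begin{equation}\label{eq:castro}
C\big[h+\E|\phi(X_T)-\phi(X^\pi_T)|^2+N\varepsilon^v+\varepsilon^z+\rho(h)\big].
\end{equation}
Here $X^\pi$ approximates $X$, and $\varepsilon^v,\varepsilon^z$ are the approximation errors of the networks, summed over the grid. It is assumed that $u\in C^{1,2}$, that $X$ is a strong solution, and that $(X,Y,Z)$ has some modulus of time regularity $\rho(h)$, for which no rate is given. Cohen, de Feo, Hebner and Sirignano \cite{CFHS} point out that strong solutions typically do not exist, and develop a different, residual based method for classical solutions. In finite dimension, Germain, Pham and Warin \cite{GPW} reduce the network terms to $\varepsilon^v+h\varepsilon^z$ by passing to a multistep loss.

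\medskip

When $H=\R^d$, the bound $\rho(h)=O(h)$ is a theorem of Zhang \cite{Zhang}. His proof inverts the derivative of the flow, which is impossible already for the heat semigroup. Rates are known for Hilbert valued backward equations of parabolic type, see Prohl and Wang \cite{PW} and Li and Xie \cite{LX}, but there the unbounded operator acts in the backward equation. We know of no previous rate for \eqref{eq:X}--\eqref{eq:Y} with a general generator. For the forward equation alone, see Klioba and Veraar \cite{KV} on convergence under mere Lipschitz conditions.

\medskip

Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:castro} by
\[
C\big[h^\nu+\delta+N\varepsilon^v+h\varepsilon^z\big],
\]
where $\delta$ is the mean square error of $X^\pi$. It holds for Lipschitz data and mild solutions. The noise may be cylindrical, with a roughness parameter $\gamma\in[0,\frac12)$: trace class noise has $\gamma=0$, and white noise in the one-dimensional heat equation has $\gamma=\frac14$. Together with Theorem \ref{thm:sharp} it gives the following.
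\begin{itemize}
\item For the scheme of \cite{Castro}, $\nu=\alpha(1-2\gamma)$ if $\norm{AS(t)}=O(t^{-1/\alpha})$, and this exponent is sharp. For $\gamma=0$ the condition on $S$ is also \emph{necessary}. Thus the finite dimensional rate survives for all Lipschitz data exactly when $S$ is analytic. For the special coefficients of \cite{Castro}, $\nu=1$.
\item For the stochastic wave equation this scheme can converge arbitrarily slowly, even for the number $u(0,x_0)$, and even with exact simulation and perfect networks.
\item A new \emph{mild} scheme, with the same number of networks, has $\nu=1$ for every $C_0$-semigroup and every $\gamma$. It needs no time regularity of the coefficients.
\end{itemize}
The rates require $\phi$ to be Lipschitz and, for the original scheme, $B$ to be H\"older in time. Without these two conditions our proof still gives \eqref{eq:castro}, with $h\varepsilon^z$ in place of $\varepsilon^z$; see Remark \ref{rem:contains}.

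\medskip

The main tool is Theorem \ref{thm:rep}. It writes $Z_t$ as the image of a martingale under an explicit operator built from $S$ and $B(t,X_t)$. The martingale contributes only $O(h)$ to the error, and the mild scheme builds the operator into the loss. The proof uses the adjoint equation of the stochastic maximum principle. The weight $(T-t)^\gamma$ in it comes from Fuhrman, Hu and Tessitore \cite{FHT}, who treat differentiable coefficients and Hilbert--Schmidt semigroups. Integrating the free flow exactly is a known idea for forward equations, see Jentzen and Kloeden \cite{JK} and Ostermann and Schratz \cite{OS}. The condition on $\norm{AS(t)}$ goes back to Crandall and Pazy \cite{CP}, and our proof of its necessity uses Plancherel's theorem in the manner of Borichev and Tomilov \cite{BoTo} and Wakaiki \cite{Wak}.

\medskip

\noindent{\bf Organization of this paper.} Section \ref{sec:pre} fixes notation. Section \ref{sec:fb} contains the assumptions and the representation of $Z$. The two schemes are defined in Section \ref{sec:scheme}, and upper and lower bounds on time regularity are proved in Section \ref{sec:reg}. The main theorem and its converse are in Section \ref{sec:main}.

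\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

{\bf Constants.} We fix $K\ge1$ and $\gamma\in[0,\frac12)$, with $\norm{S(t)}\le K$ on $[0,T]$. In all upper bounds on the schemes, $C$ depends only on $K,T,\gamma$, and on $\alpha$ where it appears.

\medskip

{\bf Operators.} Hilbert and operator norms are written $\norm\cdot$, and the norm of the Hilbert--Schmidt class $L_2$ is $\norm\cdot_\HS$. For $D\in L(U,H)$ let
\[
|D|_\gamma=\sup_{0<r\le T}r^\gamma\norm{S(r)D}_\HS .
\]

{\bf Stochastic processes.} $(\cF_t)$ is the augmented filtration of $W$, $\E_t=\E(\cdot\,|\cF_t)$, and $\norm\cdot_2$ is the norm of $L^2(\Omega)$.

\medskip

{\bf Time grid.} We put $h=T/N\le1$, $t_i=ih$, $I_i=[t_i,t_{i+1})$ and, for a process $\zeta$,
\[
[\zeta]_i^2=\E\int_{I_i}\norm{\zeta_s}^2ds .
\]

\subsection{Some auxiliary lemmas}

We use the singular Gronwall lemma \cite[Lemma 7.1.1]{Henry}: if $a\ge0$ is bounded and measurable and $a(t)\le a_0+C\int_0^t(t-s)^{-2\gamma}a(s)\,ds$ on $[0,T]$, then $a\le C'a_0$.

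We also use the mollification of Peszat and Zabczyk \cite{PZ}. Let $f$ be a Lipschitz map between separable Hilbert spaces, $(e_j)$ an orthonormal basis of its domain, and $\varrho_n$ a smooth probability density supported in the ball of radius $1/n$ of $\R^n$. Then
\begin{equation}\label{eq:moll}
f_n(x)=\int_{\R^n}f\Big(\sum_{j\le n}(\ip{x,e_j}+y_j)e_j\Big)\varrho_n(y)\,dy
\end{equation}
is smooth, has Lipschitz constant at most that of $f$, and tends to $f$ pointwise. On a finite dimensional domain we use ordinary mollification.

\begin{definition}
Let $\sH=H\times L^2(0,T;H)$, and let $\chi_t$ be the orthogonal projection of $\sH$ which multiplies the second component by $\mathbf 1_{(t,T)}$. The orbit operator $\cO_t\colon H\to\sH$ is
\[
\cO_tx=\Big(S(T-t)x,\ r\mapsto\mathbf 1_{\{r>t\}}(T-r)^{-\gamma}S(r-t)x\Big).
\]
\end{definition}

\begin{lemma}\label{lem:orbit}
For $s\le t$ one has $\norm{\cO_t}\le C$ and $\cO_tS(t-s)=\chi_t\cO_s$; in particular $\cO_t=\chi_t\cO_t$. The numbers
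\[
c_\beta=\sup_{0\le t<T}\,(T-t)^{2\gamma}\int_t^T(r-t)^{-2\gamma}(T-r)^{-2\gamma}e^{-2\beta(r-t)}dr,\qquad\beta\ge0,
\]
are finite and tend to $0$ as $\beta\to\infty$. Moreover $\norm{\cO_tD}_\HS\le C(T-t)^{-\gamma}|D|_\gamma$.
\end{lemma}

\begin{proof}
The first statements follow from $2\gamma<1$ and the semigroup law. With $a=T-t$, the expression in $c_\beta$ equals $a^{1-2\gamma}\int_0^1v^{-2\gamma}(1-v)^{-2\gamma}e^{-2\beta av}dv$. This is at most $Ca^{1-2\gamma}$, and it tends to $0$ uniformly in $a\ge a_0$ for each $a_0>0$. Finally, $\norm{\cO_tD}_\HS^2\le(1+c_0)(T-t)^{-2\gamma}|D|_\gamma^2$.
\end{proof}

\section{The Forward-Backward System}\label{sec:fb}

\subsection{Assumptions on the coefficients}

The following conditions are in force throughout.

\begin{assumptions}\label{ass:model}
The maps $F\colon[0,T]\times H\to H$, $\psi\colon[0,T]\times H\times\R\times U\to\R$ and $\phi\colon H\to\R$ are Borel, and $B\colon[0,T]\times H\to L(U,H)$ is such that $Bv$ is Borel for each $v\in U$. For all values of the arguments:
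\begin{enumerate}
\item {\bf Forward coefficients.} $\norm{x_0}\le K$, $\norm{F(t,x)}+\norm{B(t,x)}+|B(t,x)|_\gamma\le K(1+\norm x)$, and
\[
\norm{F(t,x)-F(t,x')}+|B(t,x)-B(t,x')|_\gamma\le K\norm{x-x'}.
\]
\item {\bf Backward coefficients.} $|\phi(0)|+|\psi(t,0,0,0)|\le K$, $\phi$ is $K$-Lipschitz, and
\[
|\psi(t,x,y,z)-\psi(t,x',y',z')|\le K\big(\norm{x-x'}+|y-y'|+\norm{z-z'}\big).
\]
\end{enumerate}
\end{assumptions}

The $Q$-Wiener setting of \cite{Castro} corresponds to $U=Q^{1/2}V$ and $\gamma=0$. The next conditions are used only for the original scheme, and only when mentioned.
\begin{itemize}
\item[(T)] $|\psi(t,x,y,z)-\psi(s,x,y,z)|\le K|t-s|^{1/2}$ and $|B(t,x)-B(s,x)|_\gamma\le K(1+\norm x)|t-s|^{1/2}$.
\item[(S$_\alpha$)] For $0<t\le T$, $S(t)H\subset\mathcal D(A)$ and $\norm{AS(t)}\le Kt^{-1/\alpha}$. Here $0<\alpha\le1$.
\item[(D)] $\gamma=0$, $x_0\in\mathcal D(A)$, $\norm{Ax_0}\le K$, and there are $k_1,k_2$ of norm at most $K$ in $L^1(0,T)$ such that, for $0<r\le T-t$, $S(r)F(t,x)$ and the range of $S(r)B(t,x)$ lie in $\mathcal D(A)$, with
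\[
\norm{AS(r)F(t,x)}\le k_1(r)(1+\norm x),\qquad\norm{AS(r)B(t,x)}_\HS^2\le k_2(r)(1+\norm x^2).
\]
\end{itemize}
Condition (S$_1$) holds for some $K$ if and only if $S$ is analytic \cite[Section 2.5]{Pazy}. Condition (D) is the one used in \cite{Castro} to obtain strong solutions.

\subsection{The forward and backward processes}

By \cite[Propositions 3.2 and 4.3]{FT}, the system \eqref{eq:X}--\eqref{eq:Y} has a unique solution, $X$ is continuous, and
\begin{equation}\label{eq:apriori}
\E\sup_t\norm{X_t}^4+\E\sup_t|Y_t|^2+\E\int_0^T\big(\norm{Z_t}^2+|\psi_t|^2\big)dt\le C,
\end{equation}
where $\psi_t=\psi(t,X_t,Y_t,Z_t)$. It\^o's isometry gives
\begin{equation}\label{eq:free}
\E\norm{X_s-S(s-t_i)X_{t_i}}^2\le Ch^{1-2\gamma},\qquad s\in I_i .
\end{equation}

Call the data \emph{smooth} if $B$ takes values in $L_2(U,H)$ and $F,B,\phi,\psi$ are continuously differentiable in $(x,y,z)$ with bounded derivatives. Derivatives will always be evaluated along the solution. We quote the following from \cite[Sections 3 and 5]{FT}; the processes $J,y,z$ in it are the Malliavin derivatives of $X,Y,Z$ at time $t$ in the direction $e$.

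\begin{lemma}\label{lem:FT}
Let the data be smooth and $e\in U$. On $[t,T]$, let $J$ be the mild solution of
\[
dJ_s=(AJ_s+\nabla F\,J_s)\,ds+(\nabla B\,J_s)\,dW_s,\qquad J_t=B(t,X_t)e,
\]
which satisfies $\E\sup_s\norm{J_s}^4<\infty$, and let $(y,z)$ be the unique square integrable solution of
\begin{equation}\label{eq:lin}
y_s=\ip{\nabla\phi,J_T}+\int_s^T\big(\ip{\nabla_x\psi,J_r}+\partial_y\psi\,y_r+\ip{\nabla_z\psi,z_r}\big)dr-\int_s^T\ip{z_r,dW_r}.
\end{equation}
Then, for almost every $t$, $\ip{Z_t,e}=y_t$ almost surely.
\end{lemma}

\subsection{A representation formula}

\begin{theorem}\label{thm:rep}
There is $\xi=(\eta,g)\in L^2(\Omega,\cF_T;\sH)$, with $g$ progressively measurable and
\begin{equation}\label{eq:bmo}
\norm\eta\le C,\qquad\E_t\int_t^T\norm{g_r}^2dr\le C\quad\text{a.s., for each }t\in[0,T],
\end{equation}
such that, with $\xi_t=\E_t\xi$ and $P_t=\cO_t^*\xi_t$,
\[
Z_t=B(t,X_t)^*P_t\qquad dt\otimes d\mathbb P\text{-a.e.}
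\]
\end{theorem}

We first record what \eqref{eq:bmo} implies. Conditioning in $(\int_0^T\norm{g_t}^2dt)^2=2\int_0^T\norm{g_t}^2\int_t^T\norm{g_r}^2dr\,dt$ bounds the fourth moment of $\xi$. With Jensen's inequality and Lemma \ref{lem:orbit} we get, for $s\le t$ and simultaneously for all $D$,
\begin{equation}\label{eq:conseq}
\E\norm\xi^4\le C,\qquad\norm{\chi_t\xi_s}\le C,\qquad\norm{P_t}\le C,\qquad\norm{D^*P_t}\le C(T-t)^{-\gamma}|D|_\gamma .
\end{equation}

\begin{proof}
\textbf{Step 1.} Let the data be smooth and put $\eta=\nabla\phi(X_T)$. We construct $g$ by a fixed point argument whose constants do not depend on the smoothness. Given a square integrable progressively measurable $g$, write
\[
\xi=(\eta,g)=\E\xi+\int_0^T\kappa_t\,dW_t,\qquad\kappa_t=(\kappa_t^0,\kappa^1_t(\cdot))\in L_2(U,\sH).
\]
Since $g$ is adapted, $\kappa_t=\chi_t\kappa_t$. Put $P_t=\cO_t^*\xi_t$ and $Q_t=\cO_t^*\kappa_t$, and define $\Psi(g)_t\in H$ by
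\begin{equation}\label{eq:Psi}
\begin{aligned}
(T-t)^{-\gamma}\ip{\Psi(g)_t,k}={}&\ip{\nabla_x\psi,k}+\ip{P_t,\nabla F\,k+\partial_y\psi\,k+(\nabla B\,k)\nabla_z\psi}\\
&+\ip{Q_t\nabla_z\psi,k}+\ip{Q_t,\nabla B\,k}_\HS,\qquad k\in H.
\end{aligned}
\end{equation}
The right side has the form $\ip{\nabla_x\psi,k}+\ip{\xi_t,\cO_tv}+\ip{\kappa_t,\cO_tD}_\HS$. Because $|\nabla B\,k|_\gamma\le K\norm k$, we have $\norm{S(r)v}\le Cr^{-\gamma}\norm k$ and $|D|_\gamma\le C\norm k$. Hence
\[
\norm{\Psi(g)_t}\le C\big(1+\norm{\kappa^0_t}_\HS\big)+C(T-t)^\gamma\int_t^T\frac{\norm{\E_tg_r}+\norm{\kappa_t^1(r)}_\HS}{(r-t)^\gamma(T-r)^\gamma}\,dr,
\]
and by the Cauchy--Schwarz inequality
\[
e^{2\beta t}\norm{\Psi(g)_t}^2\le Ce^{2\beta T}\big(1+\norm{\kappa_t^0}_\HS^2\big)+Cc_\beta\int_t^Te^{2\beta r}\big(\E_t\norm{g_r}^2+\norm{\kappa^1_t(r)}_\HS^2\big)dr .
\]
Let $\mathcal I_s(g)=\E_s\int_s^Te^{2\beta r}\norm{g_r}^2dr$. The conditional It\^o isometry gives $\E_s\int_s^T\norm{\kappa_t^0}_\HS^2dt\le K^2$ and, for almost every $r>s$, $\E_s\int_s^r\norm{\kappa^1_t(r)}^2_\HS dt\le\E_s\norm{g_r}^2$. Integrating over $t\in[s,T]$, we find
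\begin{equation}\label{eq:contr}
\mathcal I_s(\Psi(g))\le Ce^{2\beta T}+Cc_\beta\,\mathcal I_s(g),
\end{equation}
with $C$ independent of $\beta$. The map $\Psi$ is affine, and its linear part obeys \eqref{eq:contr} without the first term. Fix $\beta$ with $Cc_\beta\le\frac12$. Then $\Psi$ is a contraction for the norm $\mathcal I_0^{1/2}$, and its fixed point $g$ satisfies \eqref{eq:bmo} by \eqref{eq:contr}.

\medskip

\textbf{Step 2.} We identify $Z$, still for smooth data. For $r\ge s$, Lemma \ref{lem:orbit} gives $\cO_s^*\kappa_r=\cO_s^*\chi_r\kappa_r=S(r-s)^*Q_r$. Applying $\cO_s^*$ to $\xi_s=\xi-\int_s^T\kappa_r\,dW_r$ therefore yields
\[
P_s=S(T-s)^*\eta+\int_s^TS(r-s)^*(T-r)^{-\gamma}g_r\,dr-\int_s^TS(r-s)^*Q_r\,dW_r .
\]
Take $J$ from Lemma \ref{lem:FT}, and set $y_s=\ip{P_s,J_s}$ and $z_s=Q_s^*J_s+(\nabla B\,J_s)^*P_s$. These are square integrable, since $P$ is bounded and $\E(\int_0^T\norm{Q_r}_\HS^2dr)^2\le C\E\norm\xi^4$ by the Burkholder--Davis--Gundy inequality.

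Let $R_n=n(n-A)^{-1}$. Then $R_n^*P$ and $R_nJ$ are $H$-valued semimartingales, and in It\^o's formula for $\ip{R_n^*P,R_nJ}$ the terms containing $A$ and $A^*$ cancel. Since $R_n$ and $R_n^*$ tend strongly to the identity, we obtain in the limit
\[
y_s=\ip{\eta,J_T}+\int_s^T\big((T-r)^{-\gamma}\ip{g_r,J_r}-\ip{P_r,\nabla F\,J_r}-\ip{Q_r,\nabla B\,J_r}_\HS\big)dr-\int_s^T\ip{z_r,dW_r}.
\]
By \eqref{eq:Psi} with $k=J_r$, this is equation \eqref{eq:lin}. Thus $\ip{Z_t,e}=\ip{P_t,B(t,X_t)e}$, and we let $e$ run through a basis of $U$.

\medskip

\textbf{Step 3.} For general data, let $F_n,\phi_n,\psi_n,B_n$ be the mollifications \eqref{eq:moll}, at fixed $t$, of $F,\phi,\psi$ and of the $L_2(U,H)$-valued Lipschitz map $S(T/n)B$. These data are smooth and satisfy Assumptions \ref{ass:model} with a constant depending only on $K$. The first three converge pointwise, and $S(r)B_n(t,x)\to S(r)B(t,x)$ in $L_2(U,H)$ for each $r>0$.

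Let $(X^n,Y^n,Z^n)$ be the corresponding solutions. By dominated convergence and Fatou's lemma, the bounded function $a(t)=\limsup_n\E\norm{X^n_t-X_t}^2$ satisfies $a(t)\le C\int_0^t(t-s)^{-2\gamma}a(s)\,ds$. So $a=0$. The usual stability estimate for Lipschitz backward equations then gives
\[
\E\int_0^T\norm{Z_t^n-Z_t}^2dt\le C\E|\phi_n(X^n_T)-\phi(X_T)|^2+C\E\int_0^T|\psi_n(t,X^n_t,Y_t,Z_t)-\psi_t|^2dt\longrightarrow0 .
\]
The variables $\xi^n$ from Step 1 lie in the bounded closed convex subset of $L^2(\Omega;\sH)$ defined by \eqref{eq:bmo} and progressive measurability. A subsequence converges weakly to some $\xi$ in this set. For every bounded progressively measurable $U$-valued process $v$, Step 2 gives
\[
\E\int_0^T\ip{Z^n_t,v_t}\,dt=\E\Big\langle\xi^n,\int_0^T\cO_tB_n(t,X^n_t)v_t\,dt\Big\rangle .
\]
The inner integral converges strongly in $L^2(\Omega;\sH)$ to $\int_0^T\cO_tB(t,X_t)v_t\,dt$. Indeed,
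\[
\norm{\cO_t(B_n(t,X_t^n)-B_n(t,X_t))}_\HS\le C(T-t)^{-\gamma}\norm{X^n_t-X_t},
\]
while $\norm{\cO_t(B_n-B)(t,X_t)}_\HS$ tends to $0$ and is dominated by $C(T-t)^{-\gamma}(1+\norm{X_t})$. In the limit, $\E\int_0^T\ip{Z_t-B(t,X_t)^*\cO_t^*\xi_t,v_t}\,dt=0$, which proves the theorem.
\end{proof}

\section{Two Functional Numerical Schemes}\label{sec:scheme}

\subsection{The schemes}

Let $X^\pi$ be an approximation of $X$. At date $t_i$ we have two families of \emph{approximators}, a real valued one $(u_i^\theta)_\theta$ and a vector valued one $(q_i^\vartheta)_\vartheta$, both defined on $H$. The parameters $\theta$ and $\vartheta$ vary independently, as for a pair of networks. A scheme is specified by an operator $\Gamma_s$ and a driver $f_s$, for $s\in I_i$:
\begin{align*}
\text{(E)}\quad&q_i^\vartheta\colon H\to U,&\Gamma_s&=\mathrm{Id}_U,&f_s(y,z)&=\psi(t_i,X^\pi_{t_i},y,z);\\
\text{(M)}\quad&q_i^\vartheta\colon H\to H,&\Gamma_s&=S(t_{i+1}-s)B(s,X^\pi_s),&f_s(y,z)&=\psi(s,X^\pi_s,y,z).
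\end{align*}
Let $\tau_i$ be uniform on $I_i$, these variables being independent of each other and of $W$. Put $y^\theta=u_i^\theta(X^\pi_{t_i})$ and $\zeta^\vartheta_s=\Gamma_s^*q_i^\vartheta(X^\pi_{t_i})$. Given $\hat u_{i+1}$, the loss is
\begin{equation}\label{eq:loss}
L_i(\theta,\vartheta)=\E\Big|\hat u_{i+1}(X^\pi_{t_{i+1}})-y^\theta+hf_{\tau_i}(y^\theta,\zeta^\vartheta_{\tau_i})-\int_{I_i}\ip{\zeta^\vartheta_s,dW_s}\Big|^2 .
\end{equation}

The Euler scheme (E) is that of \cite{HPW,Castro}; in it $\tau_i$ plays no role. In the mild scheme (M) the second network stands for $\nabla u$ instead of $B^*\nabla u$. The stochastic integral in \eqref{eq:loss} is then the inner product of $q_i^\vartheta(X^\pi_{t_i})$ with the stochastic convolution $\int_{I_i}\Gamma_s\,dW_s$. In both schemes one sample of the loss takes one evaluation of each network and of $\psi$.

\medskip

\begin{algorithm}[H]
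Set $\hat u_N=\phi$\;
\For{$i=N-1,\dots,0$}{
Choose $(\hat\theta,\hat\vartheta)$ with $L_i(\hat\theta,\hat\vartheta)\le\inf L_i+h^3$\;
Set $\hat u_i=u_i^{\hat\theta}$, and $\hat\zeta=\zeta^{\hat\vartheta}$ on $I_i$\;
}
\caption{Deep backward schemes (E) and (M)}
\end{algorithm}

\medskip

Exact minimizers are allowed, but need not exist. We write $\cY_i=\hat u_i(X^\pi_{t_i})$.

\begin{assumptions}\label{ass:scheme}
$X^\pi$ is progressively measurable with $\sup_t\E\norm{X_t^\pi}^2<\infty$. For all $i,\theta,\vartheta$ one has $\norm{y^\theta}_2<\infty$ and $[\zeta^\vartheta]_i<\infty$.
\end{assumptions}

This holds for ReLU DeepOnets, which are Lipschitz, if $X^\pi$ has bounded fourth moments.

\subsection{Definitions and first results}

Let $\Pi_i$ be the orthogonal projection, for the norm $[\cdot]_i$, onto the closure of
\[
\{(\Gamma_s^*q)_{s\in I_i}:\ q\text{ bounded and }\cF_{t_i}\text{-measurable}\}.
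\]
Define $\widetilde Z$ and $\overline Z$ on $I_i$, and $V_i\in L^2(\cF_{t_i})$, by
\begin{equation}\label{eq:V}
\cY_{i+1}=\E_{t_i}\cY_{i+1}+\int_{I_i}\ip{\widetilde Z_s,dW_s},\qquad\overline Z=\Pi_i\widetilde Z,\qquad V_i=\E_{t_i}\Big(\cY_{i+1}+\int_{I_i}f_s(V_i,\overline Z_s)\,ds\Big).
\end{equation}
The last equation has a unique solution if $Kh<1$, by contraction.

\begin{definition}
The network errors are $\varepsilon^v=\sum_{i<N}\varepsilon_i^v$ and $\varepsilon^z=\sum_{i<N}\varepsilon^z_i$, where
\[
\varepsilon_i^v=\inf_\theta\norm{V_i-y^\theta}_2^2,\qquad\varepsilon_i^z=\frac1h\inf_\vartheta\,[\overline Z-\zeta^\vartheta]_i^2 .
\]
The forward error $\delta$ is the supremum of $\E\norm{X_t-X^\pi_t}^2$, over the grid for (E) and over $[0,T]$ for (M). The regularity term is $\rho=\sum_{i<N}\rho_i$, where
\[
\rho_i=[Z-\Pi_iZ]_i^2+\E\int_{I_i}|\psi_s-f_s(Y_s,Z_s)|^2ds .
\]
\end{definition}

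For (E), $\Pi_i\zeta=h^{-1}\E_{t_i}\int_{I_i}\zeta_s\,ds$, and $\varepsilon^v,\varepsilon^z$ are the quantities in \eqref{eq:castro}.

The choice of $X^\pi$ is free. One possibility, which follows the free flow as in \cite{JK,OS}, is $X_0^\pi=x_0$, $X^\pi_s=S(s-t_i)X^\pi_{t_i}$ on $I_i$, and
\begin{equation}\label{eq:fwd}
X^\pi_{t_{i+1}}=S(h)X^\pi_{t_i}+\int_{I_i}S(t_{i+1}-s)F(s,X^\pi_s)\,ds+\int_{I_i}S(t_{i+1}-s)B(s,X_s^\pi)\,dW_s .
\end{equation}
The last term is Gaussian given $X_{t_i}^\pi$, and it is the convolution needed in (M).

\begin{lemma}\label{lem:fwd}
The scheme \eqref{eq:fwd} has $\delta\le Ch^{1-2\gamma}$. If it is run on a refinement of the grid with step at most $h^{1/(1-2\gamma)}$, then $\delta\le Ch$.
\end{lemma}

\begin{proof}
For $t\in I_i$, $X_t^\pi$ is given by \eqref{eq:X} with $X^\pi$ in the integrands and the integrals stopped at $t_i$. So $a(t)=\E\norm{X_t-X^\pi_t}^2$ is bounded and, by \eqref{eq:free}, $a(t)\le Ch^{1-2\gamma}+C\int_0^t(t-s)^{-2\gamma}a(s)\,ds$. Gronwall's lemma gives both statements.
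\end{proof}

\begin{remark}\label{rem:uat}
Suppose that on $[t_i,t_{i+1}]$ the process $X^\pi$ is a function of $X^\pi_{t_i}$ and the increments of $W$, as in Lemma \ref{lem:fwd} or when $X^\pi=X$. Then so are $\Gamma$, $f$ and $\widetilde Z$. By Jensen's inequality, replacing $q$ by $\E(q\,|X^\pi_{t_i})$ does not increase $[\widetilde Z-\Gamma^*q]_i$. Hence $\overline Z$ is a limit of processes $\Gamma^*q(X^\pi_{t_i})$ with $q$ bounded and Borel, and $V_i$ is a function of $X^\pi_{t_i}$. Also $[\Gamma^*q(X^\pi_{t_i})]_i^2\le\int\norm q^2d\mu$ for a finite measure $\mu$ on $H$. DeepOnets are dense in $L^2$ of every finite Borel measure \cite[Section 5.2]{Castro}. So, once $\hat u_{i+1}$ is fixed, $\varepsilon_i^v$ and $\varepsilon_i^z$ can be made arbitrarily small in both schemes.
\end{remark}

\section{Time Regularity Theorems}\label{sec:reg}

\subsection{Upper bounds}

With $\xi$ from Theorem \ref{thm:rep}, let $p_i=\cO_{t_{i+1}}^*\xi_{t_i}$. This variable is $\cF_{t_i}$-measurable, and $\norm{p_i}\le C$ by \eqref{eq:conseq}. Put
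\[
G_s=P_s-S(t_{i+1}-s)^*p_i\quad(s\in I_i),\qquad X^\star_s=1+\sup_{r\le s}\norm{X_r}^2 .
\]

\begin{lemma}\label{lem:key}
$\norm{G_s}\le C$ and $\E\int_0^TX^\star_s\norm{G_s}^2ds\le Ch$.
\end{lemma}

\begin{proof}
The first bound is clear. By Lemma \ref{lem:orbit}, $G_s=\cO_s^*\chi_{t_{i+1}}(\xi_s-\xi_{t_i})+\cO_s^*(\chi_s-\chi_{t_{i+1}})\xi_s$. Thus
\[
\norm{G_s}^2\le C\norm{\xi_s-\xi_{t_i}}^2+C\,\E_s\int_{I_i}\norm{g_r}^2dr .
\]
Since $X^\star$ is adapted and increasing,
\[
\E\int_0^TX_s^\star\norm{G_s}^2ds\le C\int_0^h\E\Big(X^\star_T\sum_i\norm{\xi_{t_i+a}-\xi_{t_i}}^2\Big)da+Ch\,\E\big(X_T^\star\norm\xi^2\big).
\]
For fixed $a$, the sum consists of squared increments of a martingale over disjoint intervals. By Burkholder's inequality its second moment is at most $C\E\norm\xi^4$. We conclude by Cauchy--Schwarz, \eqref{eq:apriori} and \eqref{eq:conseq}.
\end{proof}

\begin{theorem}\label{thm:reg}
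One has $\rho\le C(h^\nu+\delta)$ in each of the following cases:
\begin{enumerate}
\item[(i)] scheme (M), with $\nu=1$;
\item[(ii)] scheme (E) under (T) and (S$_\alpha$), with $\nu=\alpha(1-2\gamma)$;
\item[(iii)] scheme (E) under (T) and (D), with $\nu=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} Consider (M). The part of $\rho$ involving $\psi$ is at most $C\delta$. On $I_i$,
\[
Z_s-\Gamma_s^*p_i=\big(B(s,X_s)-B(s,X^\pi_s)\big)^*P_s+B(s,X^\pi_s)^*G_s .
\]
We use \eqref{eq:conseq}, $\norm{G_s}\le C$ and $\norm{B(s,X^\pi_s)}\le K(1+\norm{X_s}+\norm{X_s-X^\pi_s})$ to get
\[
\norm{Z_s-\Gamma_s^*p_i}^2\le C(T-s)^{-2\gamma}\norm{X_s-X_s^\pi}^2+CX_s^\star\norm{G_s}^2 .
\]
Since $[Z-\Pi_iZ]_i\le[Z-\Gamma^*p_i]_i$, Lemma \ref{lem:key} gives (i).

\medskip

\textbf{Step 2.} Consider (E) under (T), and let $B_i=B(t_i,X_{t_i})$. On $I_i$,
\[
Z_s-B_i^*p_i=\big(B(s,X_s)-B_i\big)^*P_s+B_i^*G_s+B_i^*\big(S(t_{i+1}-s)-\mathrm{Id}\big)^*p_i .
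\]
Also $|\psi_s-f_s(Y_s,Z_s)|\le K(h^{1/2}+\norm{X_s-X^\pi_{t_i}})$. Hence \eqref{eq:conseq} and Lemma \ref{lem:key} give $\rho\le C(h+\delta+\mathbf I+\mathbf{II})$, where
\[
\mathbf I=\sum_i\int_{I_i}\frac{\E\norm{X_s-X_{t_i}}^2}{(T-s)^{2\gamma}}\,ds,\qquad\mathbf{II}=\sum_i\int_0^h\E\norm{B_i^*(S(a)-\mathrm{Id})^*p_i}^2da .
\]
Under (D), applying the closed operator $A$ to \eqref{eq:X} shows that $\E\norm{AX_t}^2\le C$. With \eqref{eq:free} this gives $\mathbf I\le Ch$. Moreover $(S(a)-\mathrm{Id})B_i=\int_0^aAS(r)B_i\,dr$ has squared norm at most $Ka(1+\norm{X_{t_i}}^2)$, so $\mathbf{II}\le Ch$. This proves (iii).

\medskip

\textbf{Step 3.} Assume (S$_\alpha$), and let $\omega(t)=\min(1,ht^{-1/\alpha})$, $\omega(0)=1$. Then $\norm{(S(a)-\mathrm{Id})S(t)}\le C\omega(t)$ for $0\le a\le h$ and $0\le t\le T$. Direct integration and monotonicity give
\begin{equation}\label{eq:omega}
\int_0^\infty\omega(r)^2r^{-2\gamma}dr\le Ch^{\alpha(1-2\gamma)},\qquad h\sum_{j\ge0}\omega(t+jh)^2\le Ch^\alpha\quad(t\ge0).
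\end{equation}
Apply $S(s-t_i)-\mathrm{Id}$ to \eqref{eq:X} at time $t_i$, and split $S(r)=S(r/2)S(r/2)$ in the stochastic integral. Together with \eqref{eq:free} this yields
\[
\E\norm{X_s-X_{t_i}}^2\le Ch^{1-2\gamma}+C\omega(t_i)^2+C\int_0^T\omega(r/2)^2r^{-2\gamma}dr\le C\omega(t_i)^2+Ch^{\alpha(1-2\gamma)}.
\]
The step function equal to $\omega(t_i)^2$ on $I_i$ is nonincreasing, while $(T-s)^{-2\gamma}$ is nondecreasing. Chebyshev's integral inequality and \eqref{eq:omega} thus give $\mathbf I\le Ch^{\alpha(1-2\gamma)}$. Finally, since $\norm{\chi_{t_{i+1}}\xi_{t_i}}\le C$,
\begin{align*}
\norm{(S(a)-\mathrm{Id})^*p_i}^2&\le C\norm{\cO_{t_{i+1}}(S(a)-\mathrm{Id})}^2\\
&\le C\omega(T-t_{i+1})^2+C\int_{t_{i+1}}^T(T-r)^{-2\gamma}\omega(r-t_{i+1})^2dr .
\end{align*}
Summing over $i$ with \eqref{eq:omega}, and using $\E\norm{B_i}^2\le C$, we get $\mathbf{II}\le Ch^\alpha$. This proves (ii).
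\end{proof}

\subsection{Lower bounds}

In this subsection constants may depend on the semigroup. Let
\[
e_h(Z)=\sum_{i<N}\inf\big\{[Z-q]_i^2:\ q\in L^2(\Omega,\cF_{t_i};U)\big\}.
\]

\begin{prop}\label{prop:converse}
Let $S$ be any $C_0$-semigroup on $H$ and $0<\alpha\le1$. For $b,l\in H$ consider the data
\begin{equation}\label{eq:lineardata}
U=\R,\qquad Bv=vb,\qquad\phi=\ip{\cdot,l},\qquad x_0=0,\quad F=0,\quad\psi=0 .
\end{equation}
If $e_h(Z)=O(h^\alpha)$ for every $b$ and $l$, then (S$_\alpha$) holds for some $K$.
\end{prop}

\begin{proof}
\textbf{Step 1.} Here $Z_t=\varphi(T-t)$, where $\varphi(t)=\ip{S(t)b,l}$. Let $\bar\varphi$ be the step function given by the averages of $\varphi$ on the intervals $I_i$. By the uniform boundedness principle, applied in $b$ and then in $l$,
\[
\norm{\varphi-\bar\varphi}_{L^2(0,T)}\le Ch^{\alpha/2}\norm b\norm l\qquad\text{for all }h=T/N.
\]
This extends to the complexification of $H$, in which we now work. Choose $w\ge1$ so that $S_w(t)=e^{-wt}S(t)$ satisfies $\norm{S_w(T)}\le\frac12$; then $S_w$ is exponentially stable. For $z=a+\ii\lambda$ with $a\ge w$ and $\lambda\ne0$,
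\[
R(z):=(z-A)^{-1}=\big(\mathrm{Id}-e^{-zT}S(T)\big)^{-1}\int_0^Te^{-zt}S(t)\,dt,
\]
and the first factor has norm at most $2$. In $\int_0^Te^{-zt}\varphi(t)\,dt$ we estimate the contribution of $\varphi-\bar\varphi$ by Cauchy--Schwarz. For that of $\bar\varphi$ we use $|\int_{I_i}e^{-zt}dt|\le2e^{-at_i}/|\lambda|$ and $\sum_ie^{-at_i}\le1+1/(ah)$. The result is
\[
a\norm{R(a+\ii\lambda)}\le C\Big(h^{\alpha/2}a^{1/2}+\frac a{|\lambda|}+\frac1{h|\lambda|}\Big).
\]
Given $L,c>0$, let $\Lambda$ be large, $a=c\Lambda^\alpha\ge2w$ and $|\lambda|\ge\Lambda$. Choose $N$ with $L/2\le h|\lambda|\le L$. The right side is then at most $C(L^{\alpha/2}c^{1/2}+c+2/L)$. Fix first $L$ and then $c$ so that this is at most $\frac12$.

\medskip

\textbf{Step 2.} The resolvent identity now gives $\norm{R(w+\ii\lambda)x}\le2\norm{R(a+\ii\lambda)x}$ for $|\lambda|\ge\Lambda$. By Plancherel's theorem,
\[
\int_{|\lambda|\ge\Lambda}\norm{R(w+\ii\lambda)x}^2d\lambda\le8\pi\int_0^\infty e^{-2at}\norm{S(t)x}^2dt\le C\Lambda^{-\alpha}\norm x^2 .
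\]
The integral over all $\lambda$ is at most $C\norm x^2$, so the outer inequality holds for every $\Lambda>0$. Plancherel's theorem again gives, for $r>0$,
\begin{align*}
\int_0^\infty\norm{S_w(s+r)x-S_w(s)x}^2ds&\le\frac1{2\pi}\int_\R\min(4,\lambda^2r^2)\norm{R(w+\ii\lambda)x}^2d\lambda\\
&\le Cr^2\norm x^2\int_0^{2/r}\Lambda^{1-\alpha}d\Lambda\le Cr^\alpha\norm x^2 .
\end{align*}
Since $S_w$ is bounded, the integrand on the left at $s=t$ is at most $C$ times its value at any $s\le t$. Therefore
\begin{equation}\label{eq:diff}
\norm{(S_w(r)-\mathrm{Id})S_w(t)}\le C\min\big(1,(r^\alpha/t)^{1/2}\big).
\end{equation}

\textbf{Step 3.} Fix an integer $n>2/\alpha$. For $y\in\mathcal D(A)$, Balakrishnan's formula \cite[Section IX.11]{Yosida} reads
\[
(w-A)^{1/n}y=c_n\int_0^\infty r^{-1-1/n}\big(y-S_w(r)y\big)\,dr .
\]
It extends to every $y$ for which the integral converges absolutely: apply it to $mR(m)y$, let $m\to\infty$, and use closedness. Taking $y=S_w(t)x$ and using \eqref{eq:diff}, we get $\norm{(w-A)^{1/n}S_w(t)}\le Ct^{-1/(n\alpha)}$. So $(w-A)S_w(t)=\big((w-A)^{1/n}S_w(t/n)\big)^n$ is defined on all of $H$ and has norm at most $Ct^{-1/\alpha}$. This gives (S$_\alpha$).
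\end{proof}

\begin{prop}\label{prop:rough}
For every $0<\alpha\le1$ and $0<\gamma<\frac12$ there are data satisfying Assumptions \ref{ass:model}, (T) and (S$_\alpha$), and $c>0$, such that $e_h(Z)\ge ch^{\alpha(1-2\gamma)}$ for small $h$.
\end{prop}

\begin{proof}
View $\ell^2=\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space, and take $H=\R\times\ell^2$ and $U=\ell^2\times\ell^2$. Let $a_k=k^{1/(2\gamma)}$ and $\lambda_k=a_k^{1/\alpha}$. For $x=(x^0,x')$ set
\[
A=0\oplus\mathrm{diag}(-a_k+\ii\lambda_k),\qquad B(x)(v,v')=(\ip{x',v'},v),\qquad\phi(x)=x^0,
\]
and let $x_0$, $F$ and $\psi$ vanish. The hypotheses follow from $\sum_ke^{-2a_kr}\le Cr^{-2\gamma}$ and $\lambda_ke^{-a_kt}\le Ct^{-1/\alpha}$. We have $Y=X^0$ and $Z=(0,X')$, and the coordinates $X^k$ of $X'$ are complex Ornstein--Uhlenbeck processes. For $T/2\le r<s$,
\[
\E|X_s^k-X^k_r|^2\ge|e^{(-a_k+\ii\lambda_k)(s-r)}-1|^2\,\E|X^k_r|^2\ge\sin^2\big(\lambda_k(s-r)\big)\frac{1-e^{-T}}{a_k}.
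\]
If $\lambda_kh\ge2$, the average of $\sin^2(\lambda_k(s-r))$ over $I_i\times I_i$ is $\frac12-\frac12(\frac{\sin\lambda_kh}{\lambda_kh})^2\ge\frac38$. For any random variable $q$ one has $[X^k-q]_i^2\ge\frac1{2h}\iint_{I_i\times I_i}\E|X^k_s-X^k_r|^2dr\,ds$. Summing over $t_i\ge T/2$ and over $k$,
\[
e_h(Z)\ge c\sum_{k\ge(2/h)^{2\alpha\gamma}}k^{-1/(2\gamma)}\ge c'h^{\alpha(1-2\gamma)}.\qedhere
\]
\end{proof}

\section{Main Result}\label{sec:main}

The error of either scheme is measured as in \cite{HPW,Castro}:
\[
\Err=\max_{0\le i<N}\E\big|Y_{t_i}-\hat u_i(X^\pi_{t_i})\big|^2+\E\int_0^T\norm{Z_t-\hat\zeta_t}^2dt .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:model} and \ref{ass:scheme} hold. There are $C,h_0>0$, depending only on $K,T,\gamma$, and on $\alpha$ in case (ii), such that for $h\le h_0$
\begin{equation}\label{eq:main}
\Err\le C\big[h^\nu+\delta+N\varepsilon^v+h\varepsilon^z\big]
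\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] the mild scheme (M), with $\nu=1$ and no further assumption;
\item[(ii)] the scheme (E) under (T) and (S$_\alpha$), with $\nu=\alpha(1-2\gamma)$;
\item[(iii)] the scheme (E) under (T) and (D), with $\nu=1$.
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:fwd}, the forward scheme \eqref{eq:fwd} has $\delta\le Ch^\nu$ in all three cases, provided it is run on the finer grid in case (i) with $\gamma>0$. This refinement does not change the number of networks.

\begin{proof}
By Theorem \ref{thm:reg} and the Lipschitz property of $\phi$, it suffices to prove, for both schemes,
\begin{equation}\label{eq:stab}
\Err\le C\big[h+\E|\phi(X_T)-\phi(X_T^\pi)|^2+\rho+N\varepsilon^v+h\varepsilon^z\big].
\end{equation}
Steps 2 and 3 adapt the stability argument of \cite{BT,Zhang,HPW}. The factor $h$ in front of $\varepsilon^z$ comes from the second comparison in Step 1. We assume $4K\sqrt h\le1$. In Steps 1 and 2 the index $i$ is fixed, and we drop it from $\tau_i$, $V_i$, $\Pi_i$ and $[\cdot]_i$.

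\medskip

\textbf{Step 1:} We compare the output of the minimization with $(V,\overline Z)$. Put
\[
d=[\widetilde Z-\overline Z]+\sqrt h\,[f(V,\overline Z)],\qquad\Xi_i=\varepsilon^v_i+h\varepsilon_i^z+d^2+h^2 .
\]

\begin{lemma}\label{lem:onestep}
$[\hat\zeta-\overline Z]^2\le C\Xi_i$ and $\norm{\cY_i-V}_2^2\le C(\varepsilon_i^v+h\Xi_i)$.
\end{lemma}

\begin{proof}
For a candidate $(y,\zeta)=(y^\theta,\zeta^\vartheta)$ write $a(y)=\norm{y-V}_2$ and $b(\zeta)=[\zeta-\overline Z]$. By \eqref{eq:V}, the variable inside \eqref{eq:loss} is the sum of
\begin{align*}
m(y,\zeta)&=V-y+h\,\E_{t_i}\big(f_\tau(y,\zeta_\tau)-f_\tau(V,\overline Z_\tau)\big),\\
n(y,\zeta)&=\int_{I_i}\ip{\widetilde Z_s-\zeta_s,dW_s}+hf_\tau(y,\zeta_\tau)-h\,\E_{t_i}f_\tau(y,\zeta_\tau),
\end{align*}
where $\E_{t_i}$ also averages over $\tau$. These are orthogonal, so the loss is $\norm m_2^2+\norm n_2^2$. Since $h\norm{\zeta_\tau}_2^2=[\zeta]^2$,
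\begin{equation}\label{eq:lip}
h\norm{f_\tau(y,\zeta_\tau)-f_\tau(y',\zeta'_\tau)}_2\le Kh\norm{y-y'}_2+K\sqrt h\,[\zeta-\zeta'] .
\end{equation}
It follows that
\begin{equation}\label{eq:mn}
\big|\norm m_2-a\big|\le Kha+K\sqrt h\,b,\qquad\big|\norm n_2-b\big|\le d+Kha+K\sqrt h\,b,
\end{equation}
and so $\frac12(a+b)-d\le\norm m_2+\norm n_2\le2(a+b)+d$. The upper bound gives $\inf L_i\le C\Xi_i$. The lower bound, at the chosen parameters, then gives
\begin{equation}\label{eq:first}
a(\cY_i)^2+b(\hat\zeta)^2+\norm{n(\cY_i,\hat\zeta)}_2^2\le C\Xi_i .
\end{equation}
This contains the first claim.

Next pick a candidate $y$ with $a(y)^2\le\varepsilon^v_i+h^3$, and compare $(\cY_i,\hat\zeta)$ with $(y,\hat\zeta)$:
\[
\norm{m(\cY_i,\hat\zeta)}_2^2\le\norm{m(y,\hat\zeta)}_2^2+\Big(\norm{n(y,\hat\zeta)}^2_2-\norm{n(\cY_i,\hat\zeta)}_2^2\Big)+h^3 .
\]
By \eqref{eq:lip} and \eqref{eq:first}, $\norm{n(y,\hat\zeta)-n(\cY_i,\hat\zeta)}_2\le Kh\norm{y-\cY_i}_2\le Ch\,\Xi_i^{1/2}$, so the bracket is at most $Ch\Xi_i$. By \eqref{eq:mn}, $\norm{m(y,\hat\zeta)}_2^2\le C(\varepsilon_i^v+h\Xi_i)$ and $a(\cY_i)^2\le C\norm{m(\cY_i,\hat\zeta)}^2_2+Ch\Xi_i$. The second claim follows.
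\end{proof}

\textbf{Step 2:} We compare $(V,\overline Z)$ with $(Y,Z)$. Let $\Delta_i=Y_{t_i}-\cY_i$ and
\begin{gather*}
\sigma_i=\norm{\Delta_{i+1}}_2^2-\norm{\E_{t_i}\Delta_{i+1}}_2^2,\qquad\ell_i=\rho_i+h^2+h[\psi]^2+h[Z]^2,\\
\Lambda_i=\sigma_i+\ell_i+h\norm{\Delta_{i+1}}_2^2+h\varepsilon_i^z+\varepsilon_i^v/h,
\end{gather*}
where $[\psi]$ refers to the process $\psi_s$. By \eqref{eq:apriori}, $\sum_i\ell_i\le\rho+Ch$.

\begin{lemma}\label{lem:local}
For small $h$, $[Z-\hat\zeta]^2\le C\Lambda_i$ and $\norm{\Delta_i-\E_{t_i}\Delta_{i+1}}_2^2\le C_1h\Lambda_i$, with $C_1=C_1(K)$.
\end{lemma}

\begin{proof}
From \eqref{eq:Y} and \eqref{eq:V},
\[
\int_{I_i}\ip{Z_s-\widetilde Z_s,dW_s}=(\mathrm{Id}-\E_{t_i})\Big(\Delta_{i+1}+\int_{I_i}\psi_s\,ds\Big),
\]
so $[Z-\widetilde Z]^2\le2\sigma_i+2h[\psi]^2$. As $\Pi$ is an orthogonal projection, $[Z-\overline Z]$ and $[\widetilde Z-\overline Z]$ are both at most $[Z-\Pi Z]+[Z-\widetilde Z]$. Hence
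\begin{equation}\label{eq:ZZ}
[Z-\overline Z]^2+[\widetilde Z-\overline Z]^2\le C(\sigma_i+\ell_i).
\end{equation}
Equation \eqref{eq:Y} also gives $[Y-Y_{t_i}]^2\le C\ell_i$. With $w=\norm{Y_{t_i}-V}_2$, the definition of $\rho_i$ and the Lipschitz condition yield
\begin{equation}\label{eq:psif}
[\psi-f(V,\overline Z)]^2\le C(\sigma_i+\ell_i+hw^2).
\end{equation}
Now $Y_{t_i}-V-\E_{t_i}\Delta_{i+1}=\E_{t_i}\int_{I_i}(\psi_s-f_s(V,\overline Z_s))\,ds$, and therefore
\begin{equation}\label{eq:YV}
\norm{Y_{t_i}-V-\E_{t_i}\Delta_{i+1}}_2^2\le Ch(\sigma_i+\ell_i+hw^2).
\end{equation}
For small $h$ this implies $w^2\le C(\norm{\Delta_{i+1}}_2^2+\ell_i)$, so $hw^2\le C\Lambda_i$. Then \eqref{eq:ZZ} and \eqref{eq:psif} give $d^2\le C\Lambda_i$, whence $\Xi_i\le C\Lambda_i$. Both claims follow by combining Lemma \ref{lem:onestep} with \eqref{eq:ZZ} and \eqref{eq:YV}.
\end{proof}

\textbf{Step 3:} We sum over the grid. Let $\beta=4C_1$ and $h\le1/\beta$. By Young's inequality and Lemma \ref{lem:local},
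\[
\norm{\Delta_i}_2^2\le(1+\beta h)\big(\norm{\Delta_{i+1}}_2^2-\sigma_i\big)+\Big(1+\frac1{\beta h}\Big)C_1h\Lambda_i\le(1+\beta h)\norm{\Delta_{i+1}}_2^2-\sigma_i+\frac12\Lambda_i .
\]
Consequently
\[
\norm{\Delta_i}_2^2+\tfrac12\sigma_i\le(1+Ch)\norm{\Delta_{i+1}}^2_2+\ell_i+h\varepsilon_i^z+\varepsilon_i^v/h .
\]
Recall that $\Delta_N=\phi(X_T)-\phi(X^\pi_T)$ and $\sigma_i\ge0$. The discrete Gronwall lemma bounds $\max_i\norm{\Delta_i}_2^2+\sum_i\sigma_i$ by the right side of \eqref{eq:stab}. The same bound follows for $\sum_i\Lambda_i$, and then for $\sum_i[Z-\hat\zeta]_i^2$ by Lemma \ref{lem:local}. This proves \eqref{eq:stab} and the theorem.
\end{proof}

\begin{remark}\label{rem:contains}
The proof of \eqref{eq:stab} uses nothing about $\phi$ except $\phi(X_T),\phi(X^\pi_T)\in L^2$, if $C$ may depend on $\E|\phi(X_T)|^2$. For scheme (E) with $\psi$ as in (T), one has $\rho\le e_h(Z)+Ch+C\sum_i[X-X^\pi_{t_i}]^2_i$. So \eqref{eq:stab} contains \cite[Theorem 6.1]{Castro}, without classical or strong solutions and with $h\varepsilon^z$ in place of $\varepsilon^z$.
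\end{remark}

The restrictions in Theorem \ref{thm:main}(ii) belong to the scheme (E) itself, as we now show.

\begin{theorem}\label{thm:sharp}
Consider the scheme (E).
\begin{enumerate}
\item[(i)] Let $0<\alpha\le1$. If $S$ satisfies (S$_\alpha$) for no $K$, there are linear data \eqref{eq:lineardata} with $\limsup_{h\to0}h^{-\alpha}\Err=\infty$, whatever the approximators and $X^\pi$. Hence, for a given $S$ and $\gamma=0$, the bound \eqref{eq:main} with $\nu=\alpha$ holds for all data satisfying Assumptions \ref{ass:model} and (T) if and only if (S$_\alpha$) holds for some $K$. For $\alpha=1$ this means that $S$ is analytic.
\item[(ii)] For all $0<\alpha\le1$ and $0<\gamma<\frac12$ there are data as in Theorem \ref{thm:main}(ii) with $\Err\ge ch^{\alpha(1-2\gamma)}$ for small $h$, whatever the approximators and $X^\pi$.
\item[(iii)] Let $S$ be the wave group on $H_0^1(0,\pi)\times L^2(0,\pi)$, and let $r_N\to0$. There are time independent data satisfying Assumptions \ref{ass:model}, with $\gamma=0$ and additive noise, such that
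\[
|Y_0-\hat u_0(x_0)|\ge r_N\quad\text{for all large }N,
\]
when $X^\pi=X$ and the losses are minimized exactly over all square integrable functions.
\end{enumerate}
\end{theorem}

\begin{proof}
For (E), $\hat\zeta$ is constant and $\cF_{t_i}$-measurable on $I_i$, so $\Err\ge e_h(Z)$. The lower bounds in (i) and (ii) follow from Propositions \ref{prop:converse} and \ref{prop:rough}. For the equivalence in (i), note that $\delta=\varepsilon^v=\varepsilon^z=0$ if $X^\pi=X$ and all square integrable functions are allowed, by Remark \ref{rem:uat}.

For (iii), let $e_k=\sqrt{2/\pi}\,\sin(k\,\cdot)$, $U=\ell^2(\mathbb N;\R)$, $x_0=0$ and $F=0$. For a nonnegative sequence $(b_k)\in U$ put
\[
Bv=\Big(0,\sum_kb_kv_ke_k\Big),\qquad\phi(x_1,x_2)=\sum_kb_k\ip{x_2,e_k},\qquad\psi(z)=\sum_kb_k|z_k| .
\]
The solution is $Z_t=(b_k^2\cos k(T-t))_k$ and $Y_t=\phi(S(T-t)X_t)+\int_t^T\psi(Z_s)\,ds$. For (E) the loss equals $\norm m_2^2+[\widetilde Z-\zeta]_i^2$, so its exact minimizer is $(V_i,\overline Z)$. By backward induction, $\widetilde Z=Z$ and $\cY_i=\phi(S(T-t_i)X_{t_i})+h\sum_{j\ge i}\psi(\Pi_jZ)$. Thus
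\[
Y_0-\cY_0=\sum_kb_k^3\Big(\int_0^T|\cos ks|\,ds-\sum_{i<N}\Big|\int_{I_i}\cos ks\,ds\Big|\Big).
\]
Each bracket is nonnegative. Since $|\cos|\ge\cos^2$, it is also at least $\frac T2-\frac1{4k}-\frac{2N}k$, which is at least $\frac T4$ when $k\ge9N/T$.

Choose increasing integers $N_j$ with $r_N\le8^{-j}T/4$ for $N\ge N_j$, and increasing integers $k_j\ge9N_{j+1}/T$. Set $b_{k_j}=2^{-j}$, and $b_k=0$ otherwise. For $N_j\le N<N_{j+1}$ we get $Y_0-\cY_0\ge8^{-j}T/4\ge r_N$.
\end{proof}

Theorem \ref{thm:main}(i) applies to every example in Theorem \ref{thm:sharp}, so on all of them the mild scheme has $\nu=1$.

\subsection{Comments}

\begin{itemize}
\item The exponent $\nu=1$ cannot be improved. Take $H=U=\R$, $B=1$, $\phi=\sin$ and all other data zero. Then (E) and (M) coincide, $Z_t=e^{-(T-t)/2}\cos W_t$ is a martingale, and $e_h(Z)\sim\frac h2\mathrm{Var}(\cos W_T)$.

\item For general approximators the weights of $\varepsilon^v$ and $\varepsilon^z$ are optimal too. In (E), take $\phi=\psi=0$ and the one-element families $u_i\equiv(N-i)a$, $q_i\equiv b$. Then $\Err=N^2a^2+T\norm b^2=N\varepsilon^v+h\varepsilon^z$.

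\item The multistep loss of \cite{GPW} replaces $N\varepsilon^v$ by $\varepsilon^v$ here as well. In \eqref{eq:loss}, replace $\hat u_{i+1}(X^\pi_{t_{i+1}})$ by
\[
\phi(X^\pi_T)+\sum_{j>i}\Big(hf_{\tau_j}\big(\hat u_j(X^\pi_{t_j}),\hat\zeta_{\tau_j}\big)-\int_{I_j}\ip{\hat\zeta_s,dW_s}\Big),
\]
and let $\cY_{i+1}$ in \eqref{eq:V} be the conditional expectation of this variable given $\cF_{t_{i+1}}$. Up to an additive constant the loss is the one with target $\cY_{i+1}$, so Lemma \ref{lem:onestep} holds with $\hat y=\hat u_i(X^\pi_{t_i})$ in place of $\cY_i$. Now $\cY_i-V_i=\E_{t_i}\int_{I_i}(f_s(\hat y,\hat\zeta_s)-f_s(V_i,\overline Z_s))\,ds$ has squared norm at most $Ch\Xi_i$. So Steps 2 and 3 hold with $\varepsilon_i^v$ in place of $\varepsilon_i^v/h$. Since $\norm{\hat y-\cY_i}_2^2\le C\Xi_i\le C\Lambda_i$, we obtain $\Err\le C[h^\nu+\delta+\varepsilon^v+h\varepsilon^z]$ in all three cases.

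\item Like \cite{Castro}, we work with exact expectations, and we do not bound the network sizes needed to make $\varepsilon^v$ and $\varepsilon^z$ small. Scheme (M) also presupposes that the stochastic convolutions $\int_{I_i}\Gamma_s\,dW_s$ can be sampled. No claim is made about the curse of dimensionality.
\end{itemize}

\end{document}
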